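# On the Facets of the Cluster Weight Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a graph $G=(V,E)$ with non-negative node weights $a\neq 0$ and a capacity $a_0$, the *cluster weight polytope* is the convex hull of the points $(a(S),\chi^{\delta(S)})$ with $a(S)\le a_0$ and $a(V\setminus S)\le a_0$. Armbruster, Fügenschuh, Helmberg and Martin determined its facets for stars with $a_0\ge a(V)$. Under the same assumption on $a_0$, we give a complete and irredundant description for all graphs without a $K_4$ minor, in particular for all trees. It rests on a class of inequalities whose facet-defining members we characterize for every graph. With unit weights, the description is complete if and only if $G$ has no $K_4$ minor. We also describe the polytope of a unit-weight star for every capacity, a case those authors left open. Finally, for integral weights we turn the new facets of the uncapacitated polytope into facets of the bisection cut polytope of a larger graph.

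**Keywords:** polyhedral combinatorics, minimum bisection problem, cluster weight polytope, series-parallel graphs, signed matching inequality

**MSC 2020:** 90C57

## 1 Introduction

Let $G=(V,E)$ be a simple graph with node weights $a\in\mathbb R_+^V\setminus\{0\}$ and a capacity $a_0$. A set $S\subseteq V$ is *feasible* if $a(S)\le a_0$ and $a(V\setminus S)\le a_0$. The minimum bisection problem asks for a feasible set whose cut $\delta(S)$ has least cost. The convex hull of the incidence vectors of these cuts is the *bisection cut polytope* $P_{\rm B}$. Recording also the weight of the cluster gives the *cluster weight polytope*

$$P_{\rm CW}:=\operatorname{conv}\{h(S): S\text{ feasible}\},\qquad h(S):=(a(S),\chi^{\delta(S)}),\tag{1}$$

whose points we write as $(y_0,y)$. Its projection onto the $y$-space is $P_{\rm B}$. In the *uncapacitated* case $a_0\ge a(V)$, this projection is the cut polytope $P_{\rm C}(G)$.

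Armbruster, Fügenschuh, Helmberg and Martin [1] introduced $P_{\rm CW}$ in order to strengthen the knapsack tree inequalities of [9] and their own bisection knapsack walk inequalities; see [2] for their computational work on the bisection problem. The best such strengthening obtainable from a subgraph is given by its lower envelope

$$\check\beta(y):=\min\{y_0:(y_0,y)\in P_{\rm CW}\}.$$

They describe $P_{\rm CW}$ completely for uncapacitated stars [1, Theorem 47]. They leave the capacitated star open, even for unit weights [1, Remark 48].

Two other lines of work bear on $P_{\rm CW}$. First, results of Barahona and Mahjoub [6] and of Padberg [12] yield extended formulations in the uncapacitated case when $G$ has no $K_4$ minor, and [11] yields one for bounded treewidth. These use additional variables and do not identify the facets of $P_{\rm CW}$. Second, Yu and Ahmed [13] describe the convex hull of the epigraph of a concave function of the cardinality under an upper cardinality bound; see [14] for two distinct weights. A capacitated unit-weight star leads to such a function under an upper and a lower bound together. We know of no earlier determination of the facets of $P_{\rm CW}$ for general trees.

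We obtain three results.

1. In the uncapacitated case we introduce *signed matching inequalities* and decide, for every graph, which of them define facets (Theorem 7). This gives a complete and irredundant description of $P_{\rm CW}$ for all graphs without a $K_4$ minor and all weights. More generally, it suffices that no $K_5$ minor is present after a new node is joined to the nodes of positive weight (Theorem 15). Both conditions are sharp in the sense of Theorem 16.
2. We describe $P_{\rm CW}$ for unit-weight stars with a binding capacity (Theorem 19). Capacitated stars with arbitrary weights and general capacitated trees are not covered. They contain all knapsack polytopes as sections (Remark 20).
3. For integral weights, the facet-defining signed matching inequalities yield facets of $P_{\rm B}$ once a star is attached to $G$ (Theorem 21).

Section 2 expresses $\check\beta$ as a linear program. Section 3 studies the signed matching inequalities, and Section 4 determines when they suffice. Section 5 treats capacitated stars, and Section 6 returns to the bisection cut polytope.

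We write $uv$ for the edge $\{u,v\}$, $\chi^I$ for the incidence vector of a set $I$, and $y(I)=\sum_{e\in I}y_e$. Signs $\pm$ are identified with $\pm1$. For $x\in\{0,1\}^V$ we put $x_v^+=x_v$ and $x_v^-=1-x_v$. Statements of [1] are numbered as in the preprint version.

## 2 A linear programming formulation of the lower envelope

Complementing $S$ shows that $P_{\rm CW}$ is invariant under $y_0\mapsto a(V)-y_0$ [1, Proposition 36]. The image of an inequality under this map is its *reflection*. If $P_{\rm CW}$ is full-dimensional, every facet is a *lower* facet $y_0\ge\gamma_0+\gamma^Ty$, the reflection of a lower facet, or a *vertical* facet, in which $y_0$ does not occur.

**Lemma 1.** *Let $P_{\rm CW}$ be full-dimensional. An inequality in $y$ defines a facet of $P_{\rm CW}$ if and only if it defines a facet of $P_{\rm B}$ and is tight for some feasible $S$ with $a(S)\ne\frac12a(V)$.*

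*Proof.* The face of $P_{\rm CW}$ projects onto the face of $P_{\rm B}$. If such an $S$ exists, the former contains the distinct points $h(S)$ and $h(V\setminus S)$, so its dimension is larger by one. Otherwise it lies in the hyperplane $y_0=\frac12a(V)$, and the dimensions agree. □

Until the end of Section 4 we assume $a_0\ge a(V)$. For $x=\chi^S$, the coordinates of $h(S)$ are the functions $y_0=a^Tx$ and $y_{uv}=x_u+x_v-2x_ux_v$. Together with the constant $1$ they are linearly independent on $\{0,1\}^V$, so $P_{\rm CW}$ is full-dimensional.

For a graph $H$, let $M(H)$ be the set of all $y\in[0,1]^{E(H)}$ that satisfy the *odd cycle inequalities*

$$y(C\setminus U)-y(U)\ge1-|U|\qquad(C\text{ the edge set of a cycle},\ U\subseteq C,\ |U|\text{ odd}).\tag{2}$$

*Switching* at a node set $D$ replaces $y_e$ by $1-y_e$ for $e\in\delta(D)$. It maps each of $P_{\rm C}(H)$ and $M(H)$ onto itself. We use the following known facts; see also [7, Section 27.3].

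**Theorem 2** ([6] for (a) and (b), [5] for (c)).

- (a) *$P_{\rm C}(H)=M(H)$ if and only if $H$ has no $K_5$ minor.*
- (b) *Inequality (2) defines a facet of $P_{\rm C}(H)$ if and only if the cycle is chordless. Each of the bounds $y_e\ge0$ and $y_e\le1$ does so if and only if $e$ lies in no triangle.*
- (c) *If $H$ is a spanning subgraph of $H'$, then $M(H)$ is the projection of $M(H')$.*

Let $\nabla G$ arise from $G$ by joining a new node $s$ to all nodes, and write $x_v$ for the coordinate of the edge $sv$. Let $\hat G$ be the spanning subgraph of $\nabla G$ obtained by deleting the edges $sv$ with $a_v=0$. The graph $\hat G$ has no $K_5$ minor if $G$ has no $K_4$ minor. The same is true if $G$ is planar with all nodes of positive weight on one face. Put

$$\ell^{++}(t)=t,\qquad \ell^{+-}(t)=\ell^{-+}(t)=-t,\qquad \ell^{--}(t)=t-2.\tag{3}$$

The odd cycle inequalities of the triangles through $s$ read

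$$\sigma x_u+\tau x_v\ge\ell^{\sigma\tau}(y_{uv})\qquad(uv\in E,\ \sigma,\tau\in\{+,-\}).\tag{4}$$

For $x=\chi^S$ and $y=\chi^{\delta(S)}$ their slack is

$$\sigma x_u+\tau x_v-\ell^{\sigma\tau}(y_{uv})=2x_u^\sigma x_v^\tau .\tag{5}$$

An inequality (2) for a cycle with a chord is the sum of two such inequalities for shorter cycles. Every chordless cycle through $s$ is a triangle. Hence $M(\nabla G)$ consists of the pairs $(x,y)\in[0,1]^V\times M(G)$ satisfying (4).

**Proposition 3.** *If $\hat G$ has no $K_5$ minor, then for all $y\in P_{\rm C}(G)$*

$$\check\beta(y)=\min\{a^Tx: x\ge0,\ x\text{ satisfies (4)}\}.\tag{6}$$

*Proof.* Every cut of $\hat G$ has a shore $S\subseteq V$. So $P_{\rm CW}$ is the image of $P_{\rm C}(\hat G)$ under $(x,y)\mapsto(a^Tx,y)$. By Theorem 2 (a) and (c), it is also the image of $M(\nabla G)$. The bound $x_v\le1$ follows from (4) unless $v$ is isolated, and then we may take $x_v=0$. □

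## 3 The signed matching inequalities

The following inequalities come from dual solutions of (6) that use at most one sign pattern on each edge. Such solutions are fractional matchings in a bidirected graph [8]. Certifying a bound by a non-negative combination of the products in (5) is the idea of roof duality [10]. Our concern is which certificates give facets.

**Definition 4** (Signed matching inequality). *A signed matching $\pi=(B,\varepsilon,\lambda)$ consists of a set $B\subseteq E$ and, for each $e=uv\in B$, signs $\varepsilon_{eu},\varepsilon_{ev}$ and a multiplier $\lambda_e>0$, such that*

$$\rho_v:=a_v-\sum_{e\in B:\,v\in e}\varepsilon_{ev}\lambda_e\ \ge 0\qquad\text{for all }v\in V.\tag{7}$$

*The nodes in $R:=\{v:\rho_v>0\}$ are its roots. With $\ell_e:=\ell^{\varepsilon_{eu}\varepsilon_{ev}}$, the signed matching inequality is*

$$y_0\ge\sum_{e\in B}\lambda_e\,\ell_e(y_e).\tag{8}$$

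**Proposition 5.** *Inequality (8) and its reflection hold at $(a^Tx,y)$ for every $(x,y)\in M(\nabla G)$. In particular, they are valid for $P_{\rm CW}$. The point $h(S)$ satisfies (8) with equality if and only if $\chi^S$ belongs to*

$$\Omega:=\{x\in\{0,1\}^V:\ x_r=0\ (r\in R),\quad x_u^{\varepsilon_{eu}}x_v^{\varepsilon_{ev}}=0\ (e=uv\in B)\}.\tag{9}$$

*Proof.* Add the inequalities (4) with multipliers $\lambda_e$ and the inequalities $x_v\ge0$ with multipliers $\rho_v$. This gives (8). For the reflection, first switch at $\{s\}$. The last assertion follows from (5). □

Let $G_\pi$ be the graph $(V,B)$ with the roots deleted. Two consecutive edges $e,f$ of a walk or cycle in $G_\pi$, meeting at $v$, form a *turn* if $\varepsilon_{ev}=\varepsilon_{fv}$. A walk without turns is *alternating*.

**Definition 6.** *A signed matching is proper if the following conditions hold.*

- (P1) *No edge of $G$ joins two roots, and all signs at roots are $+$.*
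- (P2) *Each component of $G_\pi$ is of one of two types. Either it is a tree joined to $R$ by at most one edge of $G$, or it is joined to $R$ by no edge of $G$ and contains exactly one cycle, which has an odd number of turns.*
- (P3) *The ends of an alternating path with at least two edges are never adjacent in $G$.*

**Theorem 7.** *Let $G$ be any graph and $a_0\ge a(V)$. Inequality (8) defines a facet of $P_{\rm CW}$ if and only if $\pi$ is proper. Distinct proper signed matchings define distinct facets.*

We prepare the proof by three lemmas. The face defined by (8) projects injectively into the $y$-space. It is therefore a facet if and only if

$$\text{the functions }1\text{ and }y_e,\ e\in E,\text{ are linearly independent on }\Omega.\tag{10}$$

When (P1) holds, we attach linear forms to some of the edges. For an edge $e=uv$ of $G_\pi$ let $f_e=\varepsilon_{eu}x_u+\varepsilon_{ev}x_v$. For an edge $e=rv$ of $G$ with $r\in R$ let $f_e=x_v$. In both cases $y_e$ agrees on $\Omega$ with $\pm f_e$ up to a constant. The first lemma is the usual independence criterion for signed graphs [15].

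**Lemma 8.** *Assume (P1). The forms $f_e$ are linearly independent if and only if (P2) holds.*

*Proof.* Different components of $G_\pi$ involve disjoint sets of variables, so consider one component, with $k$ nodes. Independence allows at most $k$ forms. Thus the component must be a tree with at most one edge to $R$, or have exactly one cycle and no edge to $R$.

A form containing a variable that occurs in no other form cannot take part in a dependency. Deleting such forms repeatedly leaves nothing in the first case and the cycle in the second. In a dependency on the cycle, the coefficients of consecutive edges are opposite at a turn and equal elsewhere. Non-zero coefficients of this kind exist exactly when the number of turns is even. □

**Lemma 9.** *Condition (10) implies (P1).*

*Proof.* By (10), $\Omega\neq\emptyset$. Let $Z\supseteq R$ be the set of nodes $z$ for which $x_z$ is constant on $\Omega$. No $y_e$ is constant on $\Omega$, so no edge of $G$ joins two nodes of $Z$. In particular, no edge joins two roots.

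Let $e=rv\in B$ with $r\in R$. If $\varepsilon_{er}=-$, then $x_r^{\varepsilon_{er}}=1$ on $\Omega$, and (9) forces $x_v^{\varepsilon_{ev}}=0$. Then $v\in Z$, a contradiction. □

The next proof uses the implication digraph of a 2-SAT formula [3].

**Lemma 10.** *Assume (P1) and (P3). Then $\Omega\ne\emptyset$. Moreover, let $U\subseteq V\setminus R$ be a single node or the two ends of an edge in $E\setminus B$. Then some point of $\Omega$ remains in $\Omega$ under all changes of its coordinates in $U$.*

*Proof.* Define a digraph on the literals $x_v^+,x_v^-$ with $v\notin R$. Each edge $e=uv$ of $G_\pi$ contributes the arcs

$$x_u^{\varepsilon_{eu}}\to x_v^{-\varepsilon_{ev}}\qquad\text{and}\qquad x_v^{\varepsilon_{ev}}\to x_u^{-\varepsilon_{eu}}.$$

Write $\bar p$ for the complement of a literal $p$. Then $p\to q$ is an arc if and only if $\bar q\to\bar p$ is one. By (P1), a 0/1 vector vanishing on $R$ lies in $\Omega$ if and only if no arc leads from a true literal to a false one.

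Directed walks give alternating walks in $G_\pi$, and every alternating walk is a path. Indeed, it cannot use the same edge twice in succession. A shortest closed subwalk would thus be a cycle with at least three edges, and omitting its last edge would contradict (P3).

So the digraph is acyclic. Fix a topological order $<$ and declare $p$ true if $\bar p<p$. An arc from a true $p$ to a false $q$ would give $\bar p<p<q<\bar q$, contrary to the arc $\bar q\to\bar p$. This defines a point $x^0\in\Omega$.

Let $X$ be the set of literals reachable from a literal of $U$ by a walk of positive length. No alternating path of positive length has both ends in $U$, by (P3) and the choice of $U$. Hence $X$ contains no literal of $U$. Nor does $X$ contain a pair $q,\bar q$: walks from literals $p,p'$ of $U$ to $q,\bar q$ would give a walk from $p$ through $q$ to $\bar p'$.

Modify $x^0$ by making all literals in $X$ true, and choose the coordinates in $U$ arbitrarily. Consider an arc $p\to q$. It is satisfied if $q\in X$ or $\bar p\in X$. Otherwise, by the definition of $X$, neither $p$ nor $\bar q$ lies in $X$ or is a literal of $U$. Then $p$ and $q$ have the same values as in $x^0$, and the arc is satisfied as well. □

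*Proof of Theorem 7.* Assume (10). Lemma 9 gives (P1). A dependency among the $f_e$ would contradict (10), so Lemma 8 gives (P2).

For (P3), take an alternating path with edges $e_1,\dots,e_k$, $k\ge2$, with ends $u,v$ and with signs $\sigma,\tau$ at these ends. If $x\in\Omega$ and $x_u^\sigma=1$, then (9), applied successively along the path, gives $x_v^\tau=0$. Thus $x_u^\sigma x_v^\tau=0$ on $\Omega$. If $uv\in E$, then (5) yields on $\Omega$

$$\ell^{\sigma\tau}(y_{uv})=\sigma x_u+\tau x_v=\sum_{i=1}^k f_{e_i}=\sum_{i=1}^k\ell_{e_i}(y_{e_i}),$$

contrary to (10).

Conversely, let $\pi$ be proper and suppose that $c_0+\sum_ec_ey_e=0$ on $\Omega$. Let $uv\in E\setminus B$ have no end in $R$. Lemma 10 provides four points of $\Omega$ that differ only at $u$ and $v$. The mixed second difference over these points vanishes for every $y_e$ except $y_{uv}$. Hence $c_{uv}=0$.

Each remaining $y_e$ equals $\pm f_e$ up to a constant on $\Omega$. So the linear form $\sum_e\pm c_ef_e$ is constant on $\Omega$. By Lemma 10 for single nodes, all its coefficients vanish. Lemma 8 gives $c_e=0$ for all $e$, and $c_0=0$ because $\Omega\neq\emptyset$. This proves (10).

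Finally, let two proper signed matchings define the same facet. They have the same inequality (8) and the same set $\Omega$. The coefficient of $y_e$ is $\varepsilon_{eu}\varepsilon_{ev}\lambda_e$ for $e=uv\in B$, and zero otherwise. So the two can differ only by reversing both signs of some edges. For such an edge, $x_u^\sigma x_v^\tau=x_u^{-\sigma}x_v^{-\tau}=0$ on $\Omega$. This makes $y_{uv}$ constant, contrary to (10). □

**Remark 11.** The multipliers of a proper signed matching are determined by $(B,\varepsilon,R)$, since by Lemma 8 the equations $\rho_v=0$, $v\notin R$, have at most one solution.

In a forest, (P3) is vacuous, and (P2) only requires that each component of $G_\pi$ has at most one edge to $R$. Direct each component towards the adjacent root, or towards any of its nodes if there is none. For an edge $e\in B$ leaving $v$,

$$\varepsilon_{ev}\lambda_e=a_v-\sum_{f\in B\text{ entering }v}\varepsilon_{fv}\lambda_f .$$

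Thus $\lambda_e$ is a signed sum of the weights of the nodes behind $e$.

**Example 12.**

(1) Let $G$ be a star with center $r$ and positive weights. Partition its leaves into $V_p,\{\bar v\},V_n$ with $a(V_p)\le\frac12a(V)<a(V_p)+a_{\bar v}$. Use the sign $+$ at all leaves. At the center, let $\varepsilon_{er}\lambda_e$ be $a_v$ for a leaf $v\in V_p$, $-a_v$ for $v\in V_n$, and $a_r-a(V_p)+a(V_n)$ for $\bar v$, omitting this last edge if the value is zero. Then (8) is inequality (29) of [1].

(2) For the unit-weight path on the nodes $1,2,3,4$, Theorem 7 gives the facet $y_0\ge2y_{23}-y_{12}-y_{34}$. For a unit-weight odd cycle it gives $y_0\ge\frac12y(E)$.

(3) Attach two leaves to each end of an edge $uv$, and use unit weights. Put $\lambda\equiv1$, both signs $-$ on $uv$, and all other signs $+$. We obtain the facet $y_0\ge y(E)-2$. It misses the origin, which no lower facet of an uncapacitated star does.

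## 4 The complete description without capacity restriction

We now determine all lower and all vertical facets when $\hat G$ has no $K_5$ minor.

**Proposition 13.** *If $\hat G$ has no $K_5$ minor, every lower facet of $P_{\rm CW}$ is defined by a signed matching inequality.*

*Proof.* Let $(y_0^*,y^*)$ be a relative interior point of the facet, so that $y_0^*=\check\beta(y^*)$. Take an optimal dual solution of (6) at $y^*$. It consists of multipliers $\lambda_{uv}^{\sigma\tau}\ge0$ for (4) and $\rho_v\ge0$ for $x_v\ge0$ that combine the left-hand sides to $a^Tx$. The inequality

$$y_0\ge\sum_{uv,\sigma,\tau}\lambda_{uv}^{\sigma\tau}\ell^{\sigma\tau}(y_{uv})$$

is valid and tight at $(y_0^*,y^*)$, so it defines the facet. By (5), its slack at $x=\chi^S$ is

$$\sum_v\rho_vx_v+2\sum_{uv,\sigma,\tau}\lambda_{uv}^{\sigma\tau}x_u^\sigma x_v^\tau .$$

Let $\Omega'$ be the zero set of this function. Since we have a lower facet, no $y_e$ is constant on $\Omega'$. Suppose that an edge $uv$ has two positive multipliers. Up to exchanging $u$ and $v$, there are three cases.

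1. *Both patterns have the sign $+$ at $u$.* Decrease both multipliers by the smaller one, and increase $\rho_u$ by twice this amount. As $\ell^{++}+\ell^{+-}=0$, the inequality is unchanged. The number of positive multipliers $\lambda$ drops.
2. *The patterns are opposite at both ends.* Then $y_{uv}$ is constant on $\Omega'$, which is impossible.
3. *Both patterns have the sign $-$ at $u$.* Then $x_u=1$ on $\Omega'$, so $\rho_u=0$. A positive multiplier on an edge $uw$ with sign $+$ at $u$ would make $x_w$, and hence $y_{uw}$, constant on $\Omega'$. So all positive multipliers at $u$ have the sign $-$ there. This gives $a_u<0$, which is impossible.

After finitely many steps of the first kind we have a signed matching. □

**Proposition 14.** *If $G$ has no $K_5$ minor, every facet-defining inequality of $P_{\rm C}(G)$ defines a facet of $P_{\rm CW}$, except for $y_{uv}\le1$ when $a_u=a_v=\frac12a(V)$.*

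*Proof.* By Theorem 2 we need only apply Lemma 1 to the bounds and to (2). For $y_e\ge0$ take $S=\emptyset$.

Consider $y_{uv}\le1$. If a node other than $u,v$ has positive weight, moving it between the clusters gives two tight sets of different weights. Otherwise every tight set has weight $a_u$ or $a_v$. Both equal $\frac12a(V)$ exactly in the exceptional case.

For (2), choose a node $v$ with $a_v>0$ and an edge $e\in C$, incident with $v$ if $v$ lies on the cycle. As $|U\triangle\{e\}|$ is even, some $S$ has $\delta(S)\cap C=U\triangle\{e\}$. Both $S$ and $S\triangle\{v\}$ are tight, and their weights differ. □

**Theorem 15.** *Let $a_0\ge a(V)$, and suppose that $\hat G$ has no $K_5$ minor. This holds for all weights if $G$ has no $K_4$ minor. Then the following inequalities form a complete and irredundant description of $P_{\rm CW}$:*

- (a) *the odd cycle inequalities (2) for the chordless cycles of $G$;*
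- (b) *the bounds $0\le y_{uv}\le1$ for the edges in no triangle, where $y_{uv}\le1$ is omitted if $a_u=a_v=\frac12a(V)$;*
- (c) *the inequalities (8) for the proper signed matchings, and their reflections.*

*Proof.* By Lemma 1, Theorem 2 and Proposition 14, (a) and (b) list the vertical facets. By Proposition 13 and Theorem 7, the proper signed matchings correspond bijectively to the lower facets. All other facets are reflections of lower facets. □

The assumption on the graph cannot be weakened for this system.

**Theorem 16.** *Consider the uncapacitated polytope.*

- (a) *If $\hat G$ has a $K_5$ minor, there are weights with the same support as $a$ for which the system of Theorem 15 does not describe $P_{\rm CW}$.*
- (b) *If $G$ has a $K_4$ minor and $a\equiv1$, the system does not describe $P_{\rm CW}$, even together with the condition $y\in P_{\rm C}(G)$.*

*Proof.* (a) By Theorem 2 (a) there are $z\in M(\hat G)$ and a vector $c$ with

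$$c^Tz<\gamma:=\min\{c^Tz':z'\in P_{\rm C}(\hat G)\}.$$

After a small perturbation, all $c_{sv}$ are non-zero. After switching at $\{v:c_{sv}<0\}$, they are all positive. Take them as the new weights $a'_v$, and put $a'_v=0$ outside the support of $a$.

Extend $z$ to $(x,y)\in M(\nabla G)$ by Theorem 2 (c). By Proposition 5, the point $(a'^Tx,y)$ satisfies the system. It violates the valid inequality $y_0+\sum_{e\in E}c_ey_e\ge\gamma$.

(b) The node set $K$ of some component can be partitioned into four connected, pairwise adjacent sets $V_1,\dots,V_4$. Choose $D\subseteq K$ such that

$$w_i:=|V_i\setminus D|-|V_i\cap D|\in\{1,2\}\qquad(i=1,\dots,4).$$

Let $x'$ be $\frac13$ on $K$ and $0$ elsewhere. Let $y'$ be $\frac23$ on the edges between different sets $V_i$ and $0$ elsewhere. Then $y'$ is the average of the three cuts $\delta(V_1\cup V_j)$, $j=2,3,4$, and $(x',y')$ satisfies (4). Switching at $D$ gives $(x,y)\in M(\nabla G)$ with $y\in P_{\rm C}(G)$ and $x(V)=|D|+\frac13\sum_iw_i$. By Proposition 5, $(x(V),y)$ satisfies the system.

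Suppose this point is a convex combination, with positive coefficients, of points $h(S)$. Then $y'$ is the same combination of the cuts $\delta(S\triangle D)$. These cuts split no $V_i$, so $(S\triangle D)\cap K=\bigcup_{i\in J}V_i$ for some index set $J$ depending on $S$.

Select one edge between each two of the sets $V_i$. The sum of $y'$ over these six edges is $4$, and each cut contains $|J|(4-|J|)\le4$ of them. Hence always $|J|=2$, and so $2w(J)\ge4\ge\sum_{i\notin J}w_i$. It follows that

$$|S|\ge|D|+w(J)\ge|D|+\tfrac13\sum_iw_i=x(V).$$

Equality must hold for every $S$ in the combination. This forces $J=\{i:w_i=1\}$ each time. Then $y'$ is integral, a contradiction. □

## 5 Stars with unit weights and a capacity restriction

Let $G$ be a star on $n$ nodes with $a\equiv1$ and $a_0<n$. Put $F=\lfloor a_0\rfloor$ and $L=n-F\ge1$. Every $T\subseteq E$ is a cut, with cluster weights $|T|$ and $n-|T|$. It is feasible if and only if $L\le|T|\le F$. Hence $P_{\rm B}$ is the integral polytope

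$$Q=\{y\in[0,1]^E: L\le y(E)\le F\},$$

and

$$P_{\rm CW}=\operatorname{conv}\big(\{(y(E),y):y\in Q\}\cup\{(n-y(E),y):y\in Q\}\big).\tag{11}$$

This set is empty for $F<L$ and equals $\{L\}\times Q$ for $F=L$. From now on let $L<F$. Then $L<n/2<F$, and $P_{\rm CW}$ is full-dimensional. For $I\subseteq E$ consider

$$y_0\ge L,\tag{12}$$

$$y_0\ge y(I)-\frac{|I|-L}{F-|I|}\,y(E\setminus I)\qquad\big(L<|I|\le \tfrac n2\big),\tag{13}$$

$$y_0\ge L+\frac{F-|I|}{|I|-L}\,\big(y(I)-L\big)-y(E\setminus I)\qquad\big(\tfrac n2<|I|<F\big),\tag{14}$$

$$y_0\ge y(I)-y\big(E\setminus(I\cup\{e\})\big)\qquad\big(L<|I|=\tfrac{n-1}2,\ e\in E\setminus I\big).\tag{15}$$

Inequalities (15), and (13) with $|I|=n/2$, occur in [1]. In general, (13) is an inequality of Yu and Ahmed [13] for the function $\min\{t,n-t\}$ and the bound $|T|\le F$. Inequality (14) is its counterpart for $|T|\ge L$. We show that (12) is the only further lower inequality needed when both bounds are imposed.

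**Proposition 17.** *Inequalities (12)–(15) are valid for $P_{\rm CW}$. They define facets, except for (13) when $L=1$ and $|I|<n/2$.*

*Proof.* Let $T$ be feasible, and put $p=|T\cap I|$ and $q=|T\setminus I|$. Let $g$ be the right-hand side at $\chi^T$. We need $g\le p+q$ and $g+p+q\le n$. This is clear for (12).

In (13) the fraction $\theta$ lies in $(0,1]$. So $g\le p$, and

$$g+p+q=(1+\theta)p+(1-\theta)(p+q)\le(1+\theta)|I|+(1-\theta)F=n.$$

In (14) the fraction $\eta$ lies in $(0,1)$. So $g\le L+\eta(p+q-L)\le p+q$, and

$$g+p+q=L+\eta(p-L)+p\le L+F=n.$$

In (15), $g\le p$ and $g+p+q\le2p+1\le n$.

An inequality defines a facet if its tight cuts affinely span $\mathbb R^E$. Recall that the $k$-subsets of a set $J$ linearly span $\mathbb R^J$ when $0<k<|J|$. The following tight cuts therefore suffice.

- For (12): all sets of size $L$ and one of size $F$.
- For (13) with $|I|=n/2$: the set $I$ and all sets differing from it in one edge.
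- For (13) with $L\ge2$: the set $I$, its subsets of size $|I|-1$, and its supersets of size $F<|E|$.
- For (14): the set $I$, its subsets of size $L$, and its supersets of size $|I|+1$.
- For (15): the sets $I$ and $I\cup\{e\}$, all sets $I\setminus\{f\}$, and all sets $I\cup\{e,f\}$.

In the exceptional case, $\theta<1$ and $F=|E|$. By the estimates above, a tight cut then satisfies $T\subseteq I$ or $T=E$. Its coordinates in $E\setminus I$ are thus all equal. Since $|E\setminus I|\ge|I|\ge2$, the face is not a facet. □

The next proof works with the disjunction (11), following the approach of Balas [4].

**Proposition 18.** *For $y\in Q$, the value $\check\beta(y)$ is the largest right-hand side in (12)–(15).*

*Proof.* By Proposition 17 it suffices to bound $\check\beta(y)$ from above by one of these right-hand sides. For $\mu\in[0,1]$ let

$$\varphi(\mu)=\min\Big\{\sum_{e\in E}\min\{y_e,\mu\},\ \ \mu F,\ \ y(E)-(1-\mu)L\Big\}.$$

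All three terms are at least $\mu y(E)$. Hence the segment from $\mu y$ to $(\min\{y_e,\mu\})_{e\in E}$ contains a point $z$ with $z(E)=\varphi(\mu)$. It satisfies $0\le z_e\le\mu$ and $0\le y_e-z_e\le1-\mu$, because both ends of the segment do. Together with $\mu y(E)\le z(E)=\varphi(\mu)$, this gives $z\in\mu Q$ and $y-z\in(1-\mu)Q$. Use the second set in (11) for $z$ and the first for $y-z$. We obtain

$$\check\beta(y)\le y(E)+\mu n-2\varphi(\mu).\tag{16}$$

Let $s_k=\min\{y(E\setminus I):|I|=k\}$. This sequence is convex in $k$ and satisfies $s_k\ge\max\{0,y(E)-k\}$. Moreover, $\sum_e\min\{y_e,\mu\}=\min_k(s_k+\mu k)$. Here the terms with $k\ge F$ are at least $\mu F$, and those with $k\le L$ are at least $y(E)-(1-\mu)L$. Therefore

$$\varphi(\mu)=\min_{L\le k\le F}(c_k+\mu k),\qquad c_L=y(E)-L,\quad c_F=0,\quad c_k=s_k\ \ (L<k<F).$$

Let $\check c$ be the lower convex envelope on $[L,F]$ of the points $(k,c_k)$. Since $c_k\ge c_F$ and $c_k\ge c_L-(k-L)$ for all $k$, its slopes lie in $[-1,0]$. Choose $\mu$ so that $-\mu$ is a subgradient of $\check c$ at $n/2$. Then $\varphi(\mu)=\check c(n/2)+\mu n/2$, and (16) becomes

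$$\check\beta(y)\le y(E)-2\check c(n/2)=y(E)-\frac{(2k-n)c_j+(n-2j)c_k}{k-j}\tag{17}$$

for some integers $L\le j\le n/2<k\le F$. Using $L+F=n$, we identify the last expression in four cases.

1. For $j=L$ and $k=F$ it equals $L$.
2. For $j>L$ and $k=F$ it is the right-hand side of (13), with $I$ attaining $s_j$.
3. For $j=L$ and $k<F$ it is the right-hand side of (14), with $I$ attaining $s_k$.
4. For $j>L$ and $k<F$, convexity of $(s_k)$ allows us to take $j=\lfloor n/2\rfloor$ and $k=j+1$. Let $I$ consist of the edges with the $j$ largest values of $y$, and let $e$ be the next edge. We obtain (13) for even $n$ and (15) for odd $n$. □

**Theorem 19.** *Let $G$ be a unit-weight star on $n$ nodes with $n/2<F=\lfloor a_0\rfloor<n$. Then $P_{\rm CW}$ is described by the bounds $0\le y_e\le1$ and $L\le y(E)\le F$, the inequalities (12)–(15), and their reflections.*

*For $n\ge4$ and $L\ge2$ this system is irredundant. For $n\ge4$ and $L=1$, the redundant inequalities are exactly $y(E)\le F$, the inequalities (13) with $|I|<n/2$, and their reflections.*

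*Proof.* The fiber of $P_{\rm CW}$ over $y\in Q$ is $[\check\beta(y),n-\check\beta(y)]$. So Proposition 18 gives completeness. The listed inequalities are pairwise non-proportional, and Proposition 17 settles the non-vertical ones.

For $n\ge4$ we have $1\le L\le|E|-2$ and $L<F$. Hence the bounds on $y_e$ and $y(E)\ge L$ define facets of $Q$. The inequality $y(E)\le F$ does so exactly when $F<|E|$, that is, when $L\ge2$. Each of these facets contains a cut of size $L$ or $F$, so Lemma 1 applies. □

**Remark 20.** A description for all capacitated stars, or for all capacitated unit-weight trees, would include one for every knapsack polytope.

To see this, let $w$ be a positive integral vector and $b\ge0$. Take a star with center weight $1$, leaves of weights $w_i$, and one more leaf of weight $W=1+\sum_iw_i$. Set $a_0=W+b$. By symmetry, the section $y_0=\frac12a(V)$ of $P_{\rm CW}$ is $P_{\rm B}$. Fixing the variable of the last edge to $1$ leaves the convex hull of the 0/1 vectors $z$ with $w^Tz\le b$. For unit weights, replace each leaf by a path with as many nodes as its weight, and fix the edge variables of these paths to $0$.

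## 6 Facets of the bisection cut polytope

We finally insert (8) into the capacity reduction of [1, Proposition 31], applied to a knapsack star inequality.

Let $a$ be integral, let $\pi$ be a proper signed matching of $G$, and let $w\in V\setminus R$. By (P1), such a node exists whenever $E\neq\emptyset$. Put $N=a(V)+3$. Form $G'$ from $G$ by adding nodes $c,t_1,\dots,t_N$ of weight $1$, the edges $ct_1,\dots,ct_N$, and the edge $t_1w$. If $G$ is a unit-weight tree, then so is $G'$.

**Theorem 21.** *In this setting, the inequality*

$$\sum_{i=1}^Ny_{ct_i}\ \ge\ 1+\sum_{e\in B}\lambda_e\,\ell_e(y_e)\tag{18}$$

*defines a facet of the bisection cut polytope of $G'$ with capacity $N$.*

*Proof.* Given a bipartition, let $S$ be the part of $V$ in the cluster of $c$, and let $k$ be the number of nodes $t_i$ outside that cluster. The cluster weights are $1+N-k+a(S)$ and $k+a(V)-a(S)$. Feasibility thus gives $k\ge1+a(S)$, and (18) follows from Proposition 5.

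Let $x=\chi^S\in\Omega$. Any choice of $k=1+a(S)$ nodes $t_i$ is feasible and tight, and $1\le k\le N-2$. Choosing one node more is feasible and not tight.

Suppose that $b^Ty=b_0$ holds for all tight cuts. Exchanging two nodes $t_i,t_j$ with $i,j\ge2$ between the clusters shows that the coefficients $b_{ct_i}$, $i\ge2$, have a common value $\alpha$. Exchanging $t_1$ and $t_2$ gives

$$b_{ct_1}-\alpha+(2x_w-1)b_{t_1w}=0.$$

By Lemma 10, $x_w$ takes both values on $\Omega$. So $b_{t_1w}=0$ and $b_{ct_1}=\alpha$. On $\Omega$ the equation now reads

$$\alpha\Big(1+\sum_{e\in B}\lambda_e\ell_e(y_e)\Big)+\sum_{e\in E}b_ey_e=b_0 .$$

By (10) this holds identically in $y$. Hence $b^Ty=b_0$ is $\alpha$ times the equation of (18). The tight cuts therefore span a hyperplane, and this hyperplane does not contain the polytope. □
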